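# Preprocessing Under Uncertainty: Cubic Lower Bounds for Linear Matroid Intersection

Claude

*Autonomous unpublished manuscript*

## Abstract

Fafianie, Hols, Kratsch, and Quyen (MFCS 2016) compress LINEAR MATROID INTERSECTION with $k$ uncertain elements into a $2k\times 2k$ matrix over a field of exponential size, which takes at least $k^3$ bits. We show that $\Omega(k^3)$ bits are necessary over every field, including $GF(2)$. We then ask how much can be saved by tolerating an additive error $\Delta\le k^{1-\varepsilon}$, for fixed $\varepsilon>0$. Disregarding running time and one stored offset, the optimal number of bits over a field $\mathbb F$ is $k^2\min\{k,\ \log|\mathbb F|+k/(\Delta+1)\}$, up to a factor $\mathcal O((\Delta+1)^\varepsilon)$. Over fields with at least $2^k$ elements, even an error of $k^{1-\varepsilon}$ saves only a constant factor: we construct $2^{\Omega(k^3)}$ linear matroids on $k$ elements such that any two disagree by more than $k^{1-\varepsilon}$ on the rank of some set.

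For MAXIMUM FLOW in directed graphs we show that $\mathcal O(\log C)$ uncertain arcs of total capacity $C$ can require $\Omega(C^2\log C)$ bits.

**Keywords and phrases** preprocessing, uncertainty, lower bounds, matroid intersection, maximum flow

## 1 Introduction

In *preprocessing under uncertainty* [7], also known as *dynamic sketching* [3], an instance is known except for the presence of $k$ specified elements. The task is to replace it by a short string from which the optimum can be extracted in all $2^k$ scenarios. Fafianie, Hols, Kratsch, and Quyen [6, Theorem 6] achieve this for the intersection of two matroids represented over a common field. They store an offset and a $2k\times2k$ matrix. The matrix comes from a random substitution that must work in every scenario, so the field needs more than $2^k$ elements and the encoding has at least cubic size.

To our knowledge, the best lower bounds stated in this model for special cases of the problem, such as matching, are $\Omega(k^2)$ bits [3, 5]. One might therefore hope that the third factor of $k$ comes only from the union bound, or at least that it disappears when an approximate optimum suffices.

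Let us illustrate how cubic information can arise. Suppose that an instance holds $\Theta(k^2)$ strings of $\Theta(k)$ bits each. A scenario names one string and spells out a guess for it, and the optimum changes by one if the guess is right. An exact encoding must then determine all the strings. Such an instance is fragile, since an error of one hides the outcome of every test. Repeating each element $2\Delta+1$ times protects against error $\Delta$, but reduces the bound to about $(k/\Delta)^3$.

**Our work.** Our main results concern LINEAR MATROID INTERSECTION (Section 4). We also prove a lower bound for MAXIMUM FLOW (Section 3) and close with open problems (Section 5). The lower bounds are unconditional. They apply to arbitrary encodings, including randomized ones that are correct in all scenarios simultaneously with probability at least $1/2$.

*Matroid Intersection.* Let $b_{\mathbb F}(k,\Delta)$ be the number of bits needed, apart from the offset, to answer all scenarios with additive error $\Delta$ for matroids over $\mathbb F$. For fixed $\varepsilon>0$ and $\Delta\le k^{1-\varepsilon}$ we obtain the following.

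- Over every field, $b_{\mathbb F}(k,0)=\Theta(k^3)$. Hence the matrix in [6] needs entries of $\Omega(k)$ bits even for binary inputs.
- Over a fixed finite field, $b_{\mathbb F}(k,\Delta)$ lies between $\Omega(k^3/(\Delta+1)^{1+\varepsilon})$ and $\mathcal O(k^3/(\Delta+1))$.
- Over fields with at least $2^k$ elements, including all infinite fields, $b_{\mathbb F}(k,\Delta)=\Theta(k^3)$.

Theorem 5 also covers the field sizes in between. The upper bounds listed here are existential. Over finite fields we also give a polynomial-time version, whose size depends logarithmically on the number of elements.

The third item is our main construction, and it needs only one matroid. Although each element affects the rank by at most one, we perform $\Theta(k^2)$ tests on $\Theta(k)$-bit strings, each with margin $k^{1-\varepsilon}$. The key is that multiplication by a multivariate polynomial $P$ is diagonal when polynomials are given by their values, whereas it acts as the *scalar* $P(\alpha)$ on the lowest-order Taylor coefficients at any point $\alpha$. Thus one diagonal matrix holds linearly many scalars, each accessible with almost linear multiplicity.

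*Maximum Flow.* For directed graphs with $k$ terminals of total capacity $C$, all terminal cuts can be stored in $\mathcal O(kC^2)$ words [3, 11], and Assadi et al. [3] prove a lower bound of $\Omega(C/\log C)$ bits. We prove $\Omega(C^2\log C)$ bits for directed graphs with $k=\mathcal O(\log C)$, which matches the upper bound up to the word length. For $k$ uncertain arcs of unit capacity we get $\Omega(k^2\log k)$ bits. Here the known bounds are $\Omega(k^2)$ [5] and $\mathcal O(k^3)$ [6, 11].

**Further related work.** Alon [1] counted real matroids, obtaining lower bounds by placing points on intersections of hyperplanes. Nelson [12] showed that there are at most $2^{n^3/4}$ linear matroids on $n\ge12$ elements. We regard the case $\Delta=0$ over the reals as implicit in this work, but such counts only provide rank functions that differ by one. Multiplicative approximation of rank functions is studied by Goemans et al. [9]. We use the graphs with many induced matchings of Alon, Moitra, and Sudakov [2]. The idea of using induced matchings to make a lower bound robust against approximation appears in work of Goel, Kapralov, and Khanna [8].

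## 2 Preliminaries

We write $[n]=\{1,\dots,n\}$. Logarithms are binary, and $\log|\mathbb F|=\infty$ for infinite $\mathbb F$. In asymptotic statements $k$ (or $C$) is sufficiently large. Hidden constants may depend on $\varepsilon$ or $\delta$, but not on the field.

An instance of LINEAR MATROID INTERSECTION consists of two matroids $M_1,M_2$ on a ground set $E$, both represented over $\mathbb F$, and a set $F\subseteq E$ of $k$ uncertain elements. For a *scenario* $X\subseteq F$, let $\lambda(X)$ be the maximum size of a common independent set in $(E\setminus F)\cup X$. For MAXIMUM FLOW, $F$ is a set of arcs and $\lambda(X)$ is the maximum flow value after deleting $F\setminus X$.

An *encoding with error $\Delta$*, for an integer $\Delta\ge0$, is a string from which a fixed decoder obtains $\lambda(X)-\lambda(\emptyset)$ within $\pm\Delta$ for every $X\subseteq F$. Thus we do not charge for the offset $\lambda(\emptyset)$. We let $b_{\mathbb F}(k,\Delta)$ be the least worst-case length of such encodings for LINEAR MATROID INTERSECTION. A family of instances with the same set $F$ is *$\Delta$-separated* if the optima of any two members differ by more than $2\Delta$ in some scenario.

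▶ **Lemma 1.** *Encodings with error $\Delta$ for a $\Delta$-separated family of $N$ instances with optima at most $W$ need at least $\log N-\log(W+1)-2$ bits. This also holds for randomized encodings that succeed with probability at least $1/2$.*

**Proof.** At least $N/(W+1)$ members have the same offset. For some fixed choice of the random bits, at least half of these are encoded successfully, and they receive distinct strings. There are fewer than $2^{b+1}$ strings of length at most $b$. ◀

A matching is *induced* if no other edge joins two of its vertices. We need the following form of a result of [2], and include a version of their argument.

▶ **Lemma 2** (Alon, Moitra, and Sudakov [2]). *For every $\delta>0$ there is $\rho>0$ such that for all integers $n$ and $1\le r\le n^{1-\delta}$ there is a bipartite graph with $n$ vertices per side and at least $\rho n^2$ edges whose edge set is partitioned into induced matchings of size $r$.*

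**Proof.** For bounded $n$ take a single matching, so assume that $n$ is large. Fix an integer $q\ge16^{2/\delta}$, and let $\ell=\lfloor\log_q n\rfloor$ and $N=q^\ell\ge n/q$. Both sides are copies of $[q]^\ell$, padded with isolated vertices. Join $x$ and $y$ if $\|x-y\|^2$ is within $\ell/2$ of its mean over all pairs. The variance is at most $\ell q^4/4$, so Chebyshev's inequality gives at least $N^2/2$ edges once $\ell\ge2q^4$.

Group the edges $xy$ by the sum $x+y$. This yields at most $(2q)^\ell$ matchings. Two edges $xy,x'y'$ in one group satisfy $x-y'=x'-y$ and
$$\|x-y'\|^2+\|x-x'\|^2=\tfrac12\left(\|x-y\|^2+\|x'-y'\|^2\right).$$
If $xy'$ or $x'y$ is an edge, it follows that $\|x-x'\|^2\le\ell$. At most $2^\ell\binom{2\ell}{\ell}\le8^\ell$ integer vectors, including zero, are this short. Greedy coloring therefore splits each group into at most $8^\ell$ induced matchings.

In total there are at most $16^\ell N\le N^{1+\delta/2}$ induced matchings. Cut them into pieces of size $r$ and delete the remainders. For large $n$ this deletes at most $rN^{1+\delta/2}\le N^2/4$ edges. ◀

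## 3 Maximum flow

In this section we show that few uncertain arcs can force an encoding size that is superquadratic in their total capacity. As in the lower bounds of [3, 6], vertices are addressed by the sets of an antichain.

▶ **Theorem 3.** *Exact encodings for* MAXIMUM FLOW *in directed graphs with $\mathcal O(\log C)$ uncertain arcs of total capacity at most $C$ need $\Omega(C^2\log C)$ bits.*

**Proof.** Let $h$ be the largest even integer such that $N=\binom h{h/2}\le C/16$. Then $N=\Theta(C)$ and $h=\mathcal O(\log C)$. We create a source $s$, a sink $t$, and four groups $U_1,U_2,V_1,V_2$, each a copy of $\binom{[h]}{h/2}$. Each group has its own auxiliary vertices $a_1,\dots,a_h$.

For each group $U_j$ we add arcs $(s,u)$ for all $u\in U_j$, arcs $(u,a_i)$ for $i\in u$, and uncertain arcs $(a_i,t)$. For each group $V_j$ we add arcs $(v,t)$ for all $v\in V_j$, arcs $(a_i,v)$ for $i\in v$, and uncertain arcs $(s,a_i)$. The $4h$ uncertain arcs have capacity $\lceil2N/h\rceil$ each, which totals at most $12N$. All other arcs have capacity one.

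A *box* is a tuple $(u_1,u_2,v_1,v_2)\in U_1\times U_2\times V_1\times V_2$. It *covers* the four pairs $(u_i,v_j)$. A *packing* is a set $\mathcal B$ of boxes that covers no pair twice. Given a packing, we add for each of its boxes an arc between two new vertices, together with arcs from $u_1,u_2$ to its tail and from its head to $v_1,v_2$. Every uncovered pair in $(U_1\cup U_2)\times(V_1\cup V_2)$ gets a direct arc. Thus every pair is joined by exactly one path.

For any box $\beta=(u_1,u_2,v_1,v_2)$, let $X_\beta$ keep, in each group, the uncertain arcs whose index $i$ is not in the set chosen by $\beta$.

▶ **Claim 1.** *We have $\lambda(X_\beta)\le4(N-1)+1$ if and only if $\beta\in\mathcal B$.*

Suppose that $\beta\in\mathcal B$. Delete the $4(N-1)$ unit arcs joining unchosen group vertices to $s$ or $t$. No chosen vertex is adjacent to an auxiliary vertex whose uncertain arc is present. Hence all remaining $s,t$-paths use the unit arc of $\beta$, which gives the bound.

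Now suppose that $\beta\notin\mathcal B$. Let each $u\in U_1\setminus\{u_1\}$ send one unit, split evenly, through the vertices $a_i$ with $i\in u\setminus u_1$. By symmetry, each of the $h/2$ present uncertain arcs of this group carries $2(N-1)/h$ units, which is feasible. Treating the other groups alike gives a flow of value $4(N-1)$. The paths from $u_1$ to $v_1$ and from $u_2$ to $v_2$ are disjoint, since only $\beta$ covers both pairs. They carry two more units. This proves the claim.

Distinct packings therefore form a $0$-separated family. A box shares a pair with at most $4N^2$ boxes, so we can choose $p=\lfloor N^2/8\rfloor$ boxes greedily with at least $N^4/2$ options each time. This gives at least $(N^4/2)^p/p!\ge(4N^2)^p$ packings, and Lemma 1 applies. ◀

▶ **Corollary 4.** *For directed graphs, exact encodings of* MAXIMUM FLOW *with $k$ uncertain unit-capacity arcs need $\Omega(k^2\log k)$ bits. Storing the minimum cut values for all bipartitions of $\mathcal O(\log C)$ terminals with total incident capacity at most $C$ needs $\Omega(C^2\log C)$ bits.*

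**Proof.** For the first statement take $C=k$ and split the uncertain arcs into parallel unit arcs. For the second, replace the endpoint $s$ or $t$ of each uncertain arc by a new terminal, and let $s$ and $t$ be terminals too. Placing a new terminal on the side of the endpoint it replaces simulates presence of the arc, and placing it on the other side simulates absence. The total capacity at terminals is at most $16N\le C$. ◀

## 4 Matroid intersection

In this section we prove our main result.

▶ **Theorem 5.** *Fix $0<\varepsilon<1$. For every field $\mathbb F$ and every integer $0\le\Delta\le k^{1-\varepsilon}$,*
$$\Omega\!\left(k^2\min\Big\{k,\ \log|\mathbb F|+\frac{k}{(\Delta+1)^{1+\varepsilon}}\Big\}\right)\le b_{\mathbb F}(k,\Delta)\le\mathcal O\!\left(k^2\min\Big\{k,\ \log|\mathbb F|+\frac{k}{\Delta+1}\Big\}\right).$$

The two summands of the lower bound come from different constructions, given in Sections 4.1 and 4.2. Section 4.3 proves the upper bound and combines the three parts.

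### 4.1 A lower bound for every field

We first implement the tests described in the introduction. One scenario will run a test on every edge of an induced matching.

▶ **Theorem 6.** *Fix $0<\delta<1$. For every field $\mathbb F$ and $0\le\Delta\le k^{1-\delta}$ we have $b_{\mathbb F}(k,\Delta)=\Omega(k^3/(\Delta+1)^{1+\delta})$. This holds for instances with $\mathcal O(k^2)$ elements in which $M_1$ is given by a $\{0,\pm1\}$-matrix and $M_2$ is a partition matroid.*

**Proof.** Let $r=4\Delta+1$, $n=\lceil r^{1+\delta}\rceil$, and $h=\lfloor k/(5n)\rfloor$. Since $n=\mathcal O(k^{1-\delta^2})$, we have $h\ge4$. Lemma 2 gives a graph $H$ with sides $U,V$ of size $n$ and $\Omega(n^2)$ edges, together with a partition $\Pi$ of its edges into induced matchings of size $r$. (For $\Delta=0$ it is a single edge.)

An instance is specified by strings $y(e,i,j)\in\{0,1\}^h$, one for each edge $e$ of $H$ and all $i,j\in[h]$. Each $v\in V$ has its own space $W_v$ with basis $p^v_0,\dots,p^v_{2h}$. We represent $M_1$ in the direct sum of these spaces and $nh$ further coordinates. There are three kinds of elements.

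- *Selectors* (uncertain). For $v\in V$ and $c\in[2h]$, we have the two vectors $p^v_c$ and $p^v_c-p^v_0$.
- *Fillers* (uncertain). For $u\in U$ and $i\in[h]$, the filler $o(u,i)$ is a unit vector in its own coordinate.
- *Data elements* (certain). For an edge $e=uv$ and $i,\ell\in[h]$, we have
$$a(e,i,\ell)=p^v_{h+\ell}-\sum_{j=1}^h y(e,i,j)_\ell\;p^v_j .$$

The matroid $M_2$ allows one element per class. Each selector forms its own class. The class $(u,i)$ consists of $o(u,i)$ and all $a(e,i,\ell)$ with $e$ incident to $u$. There are $5nh\le k$ uncertain elements, and we add loops to get exactly $k$. All optima are at most $(3h+1)n\le k$.

Given $\mu\in\Pi$, indices $i,j\in[h]$, and guesses $y_e\in\{0,1\}^h$ for $e\in\mu$, we define a scenario $X$. Call the $r$ classes $(u,i)$ with $u$ matched by $\mu$ *active*. Keep the fillers of all other classes. At each unmatched $v$ keep all selectors. If $v$ is matched by $e$, let $w\in\{0,1\}^{2h}$ be the $j$-th unit vector of length $h$ followed by $y_e$, and keep the selectors $p^v_c-w_cp^v_0$ for $c\in[2h]$.

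▶ **Claim 2.** *We have $\lambda(X)=(3h+1)n-2r+\nu$, where $\nu$ is the number of edges $e\in\mu$ with $y_e\ne y(e,i,j)$.*

At an unmatched $v$ the selectors span $W_v$. If $v$ is matched by $e$, they span the kernel of the functional $\varphi$ on $W_v$ with $\varphi(p_0^v)=1$ and $\varphi(p^v_c)=w_c$. Since $\mu$ is induced, the only elements of active classes in $W_v$ are the vectors $a(e,i,\ell)$, and
$$\varphi(a(e,i,\ell))=(y_e)_\ell-y(e,i,j)_\ell .$$
One of them lies outside the kernel exactly when the guess for $e$ is wrong. Hence the present selectors and the data elements of active classes together have rank $(2h+1)n-r+\nu$ in $M_1$. The remaining classes contribute at most $nh-r$ elements, which gives the upper bound. To attain it, take a basis of the present selectors, all present fillers, and one vector outside the kernel for each wrong guess. This proves the claim.

Choose a code $\mathcal C\subseteq(\{0,1\}^h)^r$ in which any two words differ in more than $2\Delta$ of their $r$ positions. A ball of radius $2\Delta$ has at most $2^r2^{2\Delta h}$ words, so a greedy choice gives $|\mathcal C|\ge2^{h(r-2\Delta)-r}\ge2^{hr/4}$.

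Consider all instances in which $(y(e,i,j))_{e\in\mu}\in\mathcal C$ for every $(\mu,i,j)$. If two of them differ at $(\mu,i,j)$, use the codeword of the first as the guesses. Then $\nu=0$ in the first instance and $\nu>2\Delta$ in the second. Thus the family is $\Delta$-separated. The logarithm of its size is at least
$$|\Pi|\,h^2\cdot hr/4=\Omega(n^2h^3)=\Omega(k^3/n),$$
and Lemma 1 completes the proof. ◀

### 4.2 A lower bound for large fields

Over large fields the loss in $\Delta$ can be avoided entirely.

▶ **Theorem 7.** *Fix $0<\varepsilon<1$, and let $\mathbb F$ be a field with $\log|\mathbb F|\ge k^{\varepsilon/2}$. There are $2^{\Omega(k^2\min\{k,\log|\mathbb F|\})}$ matroids on $[k]$, all representable over $\mathbb F$, such that any two differ by more than $2k^{1-\varepsilon}$ on the rank of some set. Consequently $b_{\mathbb F}(k,\Delta)=\Omega(k^2\min\{k,\log|\mathbb F|\})$ for all $\Delta\le k^{1-\varepsilon}$.*

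We describe the matroids by linear programs of the following straight-line kind. A *program with $n$ switches* takes an input $x\in\mathbb F^a$ and a *setting* $z\in\{0,1\}^n$. It successively computes
$$w_i=z_i\cdot\ell_i(x,w_1,\dots,w_{i-1})\qquad(i=1,\dots,n),$$
where the $\ell_i$ are fixed linear forms. Its outputs are fixed linear forms in $(x,w)$. For each setting, the map from input to output is given by a matrix $A(z)$.

▶ **Lemma 8.** *Let $O$ be the set of output forms of a program with $n$ switches. Let $S$ consist of the $2n$ forms $w_i$ and $w_i-\ell_i$, and let $S_z=\{w_i-z_i\ell_i: i\in[n]\}\subseteq S$. As linear forms in the unknowns $(x,w)$, the elements of $O\cup S_z$ have rank $n+\operatorname{rank}A(z)$.*

**Proof.** Setting the forms in $S_z$ to zero determines $w$ from $x$ exactly as in the program. Hence the common kernel of $O\cup S_z$ in $\mathbb F^{a+n}$ is isomorphic to $\ker A(z)$. ◀

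We treat $O$ and $S$ as labeled sets, so equal forms count as different elements. A family of matrices has *cost at most $n$* if one program with $n$ switches computes each member under some setting. The behavior under other settings is irrelevant.

▶ **Lemma 9.** *The following rules hold.*

1. *A single matrix has cost $0$. The families of sums $A+B$ and of products $AB$, for $A\in\mathcal A$ and $B\in\mathcal B$, each cost at most the sum of the costs of $\mathcal A$ and $\mathcal B$.*
2. *The subset sums of $d$ matrices of rank at most $r$ have cost at most $dr$.*
3. *The $r\times n$ matrices that select $r$ distinct coordinates in a prescribed order have cost $\mathcal O(n+r\log r)$, and so do their transposes.*

**Proof.** For (1), run the two programs in parallel or in sequence and concatenate their settings. For (2), write each matrix as a sum of $r$ matrices of rank at most one, and use one switch for each of these.

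For (3) we use two classical acyclic networks. A superconcentrator [13, 15] has $n$ inputs, $n$ outputs, and $\mathcal O(n)$ arcs, and it links any $r$ inputs to any $r$ outputs by vertex-disjoint paths. A Beneš network [4] has $\mathcal O(r\log r)$ arcs and links its $r$ inputs to its $r$ outputs by vertex-disjoint paths in any prescribed order. Attach the latter to $r$ outputs of the former. Put a switch on each arc and let each vertex add up its incoming values. Switching on exactly the arcs of the appropriate paths computes the selection matrix. Reversing all arcs gives the transposes. ◀

Now fix integers $g,d\ge2$ and a set $\Gamma\subseteq\mathbb F$ of size $2d$, and put $r=(2d)^g$. Let $\mathcal P$ be the space of polynomials in $x_1,\dots,x_g$ of degree less than $d$ in each variable. For $P\in\mathcal P$, let $\operatorname{diag}(P)$ be the $r\times r$ diagonal matrix of the values of $P$ on the grid $\Gamma^g$.

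For $\alpha\in\mathbb F^g$, let $V_\alpha$ be the $r\times r$ matrix with entries
$$V_\alpha[x,a]=(x-\alpha)^a=\prod_{i=1}^g(x_i-\alpha_i)^{a_i}\qquad\big(x\in\Gamma^g,\ a\in\{0,\dots,2d-1\}^g\big).$$
It converts Taylor coefficients at $\alpha$ into values on the grid. It is a Kronecker product of $g$ Vandermonde matrices and hence invertible.

Partition $\{0,\dots,d-1\}^g$ by coordinate sum, and let $\Lambda$ be a largest class. Its size $D$ is at least $d^{g-1}/g$. Let $J$ be the $r\times D$ matrix whose columns are the unit vectors indexed by $\Lambda$.

▶ **Lemma 10.** *For all $P\in\mathcal P$ and $\alpha\in\mathbb F^g$,*
$$J^TV_\alpha^{-1}\operatorname{diag}(P)\,V_\alpha J=P(\alpha)\,I_D .$$

**Proof.** For $a\in\Lambda$, column $a$ of $\operatorname{diag}(P)V_\alpha J$ lists the values of $P(x)(x-\alpha)^a$ on the grid. This polynomial has degree less than $2d$ in each variable, so $V_\alpha^{-1}$ returns its coefficients in the basis of powers of $x-\alpha$. Its expansion consists of $P(\alpha)(x-\alpha)^a$ and terms of strictly larger total degree. All exponents in $\Lambda$ have the same total degree, so $J^T$ retains only the first term. ◀

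We use this identity twice. The first use lets a setting spell out a long guess as a multiple of $I_D$. Put
$$B=gd\lceil\log(2d)\rceil\qquad\text{and}\qquad n=Bd^g .$$

▶ **Lemma 11.** *If $|\mathbb F|\ge2^B$, then there is a set $\Sigma\subseteq\mathbb F$ with $|\Sigma|\ge\frac12\min\{2^n,|\mathbb F|/(gd)\}$ such that $\{\sigma I_D:\sigma\in\Sigma\}$ has cost at most $8Br=2^{g+3}n$.*

**Proof.** We first choose $\Gamma$, a set $K\subseteq\mathbb F$ with $|K|\ge2^B$, and a list of at most $8B$ field elements with the following property. If $P\in\mathcal P$ has all its coefficients in $K$, then every value of $P$ on $\Gamma^g$ is a subset sum of the list.

Suppose that the characteristic is zero or at least $2^B$. Take $\Gamma=\{0,\dots,2d-1\}$ and $K=\{0,\dots,2^B-1\}$. The values are images of nonnegative integers smaller than $2^B(2d)^{gd}\le2^{2B}$, so the first $2B$ powers of two suffice.

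Otherwise the characteristic is a prime $p<2^B$. Let $e=\lceil B/\log p\rceil$, so that $B\le e\log p<2B$. There is $\theta\in\mathbb F$ such that $1,\theta,\dots,\theta^{e-1}$ are linearly independent over $GF(p)$. Indeed, a finite $\mathbb F$ has degree at least $e$, and in an infinite $\mathbb F$ only finitely many elements fail. Let $K$ be the $GF(p)$-span of these powers. Let $e_0=\lfloor\log(2d)/\log p\rfloor<e$, and choose $\Gamma$ in the span of $1,\theta,\dots,\theta^{e_0}$, which has more than $2d$ elements. Since $gde_0\le e$, all values lie in the span of $1,\theta,\dots,\theta^{2e-1}$. They are therefore subset sums of the elements $2^j\theta^i$ with $0\le i<2e$ and $0\le j<\lceil\log p\rceil$. There are at most $4e\log p<8B$ of these.

Fix a set $\mathcal P'\subseteq\mathcal P$ of $N=2^n$ polynomials with coefficients in $K$. The matrices $\operatorname{diag}(P)$ with $P\in\mathcal P'$ are subset sums of at most $8Br$ matrices of rank at most one. By Lemmas 9 and 10, for every fixed $\alpha$ the family $\{P(\alpha)I_D:P\in\mathcal P'\}$ has cost at most $8Br$.

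It remains to choose $\alpha$. Let $T=\mathbb F$ if $\mathbb F$ is finite, and otherwise let $T\subseteq\mathbb F$ have size $gdN$. By the Schwartz–Zippel lemma [14, 16], two distinct members of $\mathcal P'$ agree at a uniformly random $\alpha\in T^g$ with probability at most $gd/|T|$. So for some $\alpha$, at most $N+N^2gd/|T|$ ordered pairs agree. By the Cauchy–Schwarz inequality, the set $\Sigma$ of values at this $\alpha$ has size at least $(1/N+gd/|T|)^{-1}$, as required. ◀

The second use of Lemma 10 stores $d^g$ field elements on every induced matching of a dense graph.

**Proof of Theorem 7.** Fix $g\ge2$ with $2/(g+1)<\varepsilon$. Let $d$ be a large integer, to be chosen below, and assume for now that $|\mathbb F|\ge2^B$. Take $\Sigma$ from Lemma 11 and fix $\Gamma_0\subseteq\Gamma$ of size $d$.

Since $n\ge d^{g+1}$, we have $r\le2^gn^{g/(g+1)}$. Lemma 2 thus gives a bipartite graph $H$ with $n$ vertices per side and $\Omega(n^2)$ edges, with a partition $\Pi$ into induced matchings of size $r$. Label the edges of each matching bijectively by $\Gamma^g$.

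We construct one matroid for each function
$$f\colon\Pi\times\Gamma_0^g\to\Sigma .$$
For $\mu\in\Pi$, interpolation gives $P_{f,\mu}\in\mathcal P$ with $P_{f,\mu}(\alpha)=f(\mu,\alpha)$ for all $\alpha\in\Gamma_0^g$. Let $Y_f$ be the $n\times n$ matrix whose rows and columns correspond to the two sides of $H$. Its entry at the edge of $\mu$ with label $x$ is $P_{f,\mu}(x)$, and its entries at non-edges are zero.

Let $L_\mu$ and $R_\mu$ be the $r\times n$ matrices selecting the left and right endpoints of $\mu$, in the order of the labels. Because $\mu$ is induced, $L_\mu Y_fR_\mu^T=\operatorname{diag}(P_{f,\mu})$. For $\mu\in\Pi$, $\alpha\in\Gamma_0^g$, and $\sigma\in\Sigma$, Lemma 10 now gives
$$J^TV_\alpha^{-1}\,L_\mu\,Y_f\,R_\mu^T\,V_\alpha J-\sigma I_D=\big(f(\mu,\alpha)-\sigma\big)I_D. \tag{1}$$

We build a program for the left-hand side using Lemma 9.

- The matrices $J$, $J^T$, and $Y_f$ cost nothing.
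- The matrices $L_\mu$ and $R_\mu^T$ cost $\mathcal O(n+r\log r)=\mathcal O(n)$.
- By its Kronecker structure, $V_\alpha$ is a product of $g$ matrices of size $r\times r$, where the $i$-th depends only on $\alpha_i\in\Gamma_0$. Each factor has $d$ possible values, so the cost is at most $gdr=\mathcal O(n)$. The same holds for $V_\alpha^{-1}$.
- The matrices $\sigma I_D$ cost $\mathcal O(n)$ by Lemma 11.

The function $f$ enters only through the factor $Y_f$, which has no switches. Hence the number of switches, and the setting used for a triple $(\mu,\alpha,\sigma)$, do not depend on $f$.

Let $M_f$ be the linear matroid on the labeled set $O\cup S$ of Lemma 8. Since $|O|=D\le n$, it has at most $c_gn$ elements, where $c_g$ depends only on $g$. Suppose that $f(\mu,\alpha)\ne f'(\mu,\alpha)$, and let $z$ be the setting for $(\mu,\alpha,f(\mu,\alpha))$. The matrix (1) has rank $0$ for $f$ and rank $D$ for $f'$. By Lemma 8, the ranks of $O\cup S_z$ in $M_f$ and $M_{f'}$ differ by $D$.

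Choose $d$ maximal with $c_gn\le k$, and pad the matroids with loops. Then $n=\Theta(k)$ and $d=k^{1/(g+1)-o(1)}$. For large $k$, the choice of $g$ gives
$$B\le k^{\varepsilon/2}\le\log|\mathbb F|\qquad\text{and}\qquad D\ge k^{1-2/(g+1)-o(1)}>2k^{1-\varepsilon}.$$
The first inequality justifies our assumption on $\mathbb F$. Since $\log(gd)=o(B)$, it also gives $\log|\Sigma|=\Omega(\min\{k,\log|\mathbb F|\})$. The domain of $f$ has size $|\Pi|d^g=|\Pi|r/2^g=\Omega(k^2)$, so we obtain the claimed number of matroids.

Finally, intersect each $M_f$ with the free matroid and declare all $k$ elements uncertain. These instances are $\Delta$-separated for $\Delta\le k^{1-\varepsilon}$, and Lemma 1 applies. ◀

### 4.3 The upper bound

We follow the algebraic approach of [3, 6], but substitute values from a smaller field. Some ranks will drop, and we show that none drops by much.

▶ **Theorem 12.** *For every field and $k\ge6$ we have $b_{\mathbb F}(k,0)\le2k^3$. For finite $\mathbb F$ and all $\Delta\ge0$,*
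$$b_{\mathbb F}(k,\Delta)=\mathcal O\!\left(k^2\Big(\log|\mathbb F|+\log k+\frac k{\Delta+1}\Big)\right).$$
*For finite $\mathbb F$, the latter bound with $\log|E|$ in place of $\log k$ is achieved by a randomized polynomial-time algorithm that succeeds with probability at least $1/2$.*

**Proof.** Let $a_e$ and $b_e$ be the columns representing $e\in E$ in the two matroids, and let the $t_e$ be indeterminates. We use the standard formula (see [10] or [6, Theorem 5])
$$\lambda(X)=\operatorname{rank}\sum_{e\in(E\setminus F)\cup X}t_ea_eb_e^T .$$
These matrices are computed by a program over $\mathbb F(t)$ with $k$ switches. It sets $w_e=z_e\,b_e^Tx$ for $e\in F$ and outputs $\sum_{e\notin F}t_ea_eb_e^Tx+\sum_{e\in F}t_ea_ew_e$. We identify settings with scenarios.

Let $Z$ be the matrix whose rows are the forms $O\cup S$ of Lemma 8, and write $Z[U]$ for its restriction to a set $U$ of rows. Then $\operatorname{rank}Z[O\cup S_X]=k+\lambda(X)$. The matrix $Z$ is affine in the indeterminates, and the coefficient matrix of each $t_e$ has rank at most one. This has the following consequence, which remains true after some indeterminates have been substituted.

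(∗) *Substituting a value for $t_e$ lowers the rank of a given submatrix by at most one, and at most one value lowers it at all.*

Indeed, the substitution is a change of rank at most one, and a largest nonzero minor is affine in $t_e$. A substitution never raises the rank.

Replace $O$ by a maximal independent subset $I$, and restrict $Z$ to a column basis. This does not change the ranks of interest. Extend $I$ to a row basis $I\cup S_0$ and let $Z_0=Z[I\cup S_0]$, which is invertible. Let $G$ be the submatrix of $ZZ_0^{-1}$ with rows $S$ and columns $S_0$. The rows $I$ of $ZZ_0^{-1}$ are unit vectors, so
$$\operatorname{rank}Z[I\cup U]=|I|+\operatorname{rank}G[U]\qquad\text{for all }U\subseteq S. \tag{2}$$
In particular,
$$\lambda(X)-\lambda(\emptyset)=\operatorname{rank}G[S_X]-\operatorname{rank}G[S_\emptyset]. \tag{3}$$
So it suffices to name the row matroid of $G$, which is a linear matroid on $2k$ elements. By Nelson's bound [12] this takes at most $(2k)^3/4=2k^3$ bits.

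Now let $\mathbb F$ be finite. Let $\mathbb F'$ be its smallest extension whose size $Q$ satisfies $Q-1>4k^2\cdot4^{k/(\Delta+1)}$. We substitute elements of $\mathbb F'$ for the indeterminates one at a time. A value is *admissible* if it keeps $\det Z_0$ nonzero. All values but at most one are admissible, and they preserve (2). If some admissible value preserves $\operatorname{rank}G[U]$ for every $U$, we take it. Otherwise we take a uniformly random admissible value and call the step *random*.

▶ **Claim 3.** *There are at most $4k^2$ random steps.*

Consider the $\mathbb F'$-algebra generated by the entries of the current matrix $G$. It is an integral domain with at most $4k^2$ generators, so its Krull dimension is at most $4k^2$. The entries lie in $\mathbb F'[t][1/\det Z_0]$, so an admissible substitution maps this algebra homomorphically onto the next one. The dimension therefore never increases. In a random step some nonzero minor of $G$ is mapped to zero. The kernel is then a nonzero prime ideal, and the dimension decreases. This proves the claim.

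Fix $U\subseteq S$. By (∗) and (2), each random step lowers $\operatorname{rank}G[U]$ by at most one. It does so with probability at most $1/(Q-1)$, conditioned on the previous steps. Hence the total loss exceeds $\Delta$ with probability at most
$$\binom{4k^2}{\Delta+1}(Q-1)^{-(\Delta+1)}<4^{-k}.$$
There are $4^k$ sets $U$, so in some outcome all losses lie between $0$ and $\Delta$. We store the resulting matrix $G$, which has at most $4k^2$ entries from $\mathbb F'$, and decode by (3). The error is at most $\Delta$, and $\log Q=\mathcal O(\log|\mathbb F|+\log k+k/(\Delta+1))$.

For the algorithm, take the smallest extension with $Q\ge|E|\cdot2^{(k+2)/(\Delta+1)}$, which can be constructed in randomized polynomial time. Substitute independent uniform values into the original matrix $Z$. By (∗), each $\operatorname{rank}Z[O\cup S_X]$ drops by more than $\Delta$ with probability at most $(|E|/Q)^{\Delta+1}\le2^{-k-2}$. With probability at least $3/4$ this happens for no $X$. Now compute $G$ from the substituted matrix by Gaussian elimination and decode as before. ◀

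**Proof of Theorem 5.** The upper bound follows from Theorem 12, since $\log k=\mathcal O(k/(\Delta+1))$ for $\Delta\le k^{1-\varepsilon}$.

For the lower bound, Theorem 6 with $\delta=\varepsilon/2$ gives $\Omega(k^3/(\Delta+1)^{1+\varepsilon/2})$ bits. This is both $\Omega(k^3/(\Delta+1)^{1+\varepsilon})$ and $\Omega(k^{2+\varepsilon/2})$. It remains to show the bound $\Omega(k^2\min\{k,\log|\mathbb F|\})$. If $\log|\mathbb F|<k^{\varepsilon/2}$ it follows from the last estimate, and otherwise from Theorem 7. ◀

## 5 Conclusion

We have shown that the cubic size of the encoding of Fafianie et al. [6] is necessary over every field. For errors $\Delta\le k^{1-\varepsilon}$, the benefit of approximation depends on the field. It is a factor of roughly $\Delta$ over a fixed finite field, and only a constant factor once the field has $2^k$ elements.

Several questions remain open. Our constructions do not handle errors linear in $k$, and we do not know whether the factor $(\Delta+1)^\varepsilon$ in Theorem 5 can be removed. For unit-capacity flows, Corollary 4 rules out encodings of quadratic size but leaves a gap to the upper bound. Finally, our bound for terminal cuts uses directed arcs, and it would be interesting to determine the dependence on $C$ for undirected graphs.
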